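# Bounds on the Critical Threshold of Event-Triggered Gradient Tracking over Undirected Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks how large the threshold of event-triggered gradient tracking can be before the algorithm fails for arbitrarily small step sizes. We consider connected undirected graphs of maximum degree $d$, a control gain $h<1/d$, and smooth local costs with a strongly convex average. The threshold is $\gamma h$ times the local squared disagreement, with $\gamma$ common to all agents, and is enforced after the broadcasts of each iteration. Any analysis that uses only the size of the measurement errors must stop at $\sqrt{\gamma hd}=(1-hd)/2$. The algorithm itself tolerates more: for small step sizes it converges linearly whenever $\sqrt{\gamma hd}<\sqrt3/2-hd$. Conversely, it can diverge on regular bipartite graphs with $\gamma hd<1$. As $hd\to0$, the worst-case critical value of $\gamma hd$ therefore lies between $3/4$ and $1$, whereas error bounds reach only $1/4$. For $h=1/(2d)$ the critical parameter is exactly $\gamma=1/2$, four times the error-bound limit. Its exact value for other gains is left open.**

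***Index Terms*—Distributed optimization, gradient tracking, event-triggered communication, stability threshold, multi-agent networks.**

## I. Introduction

Gradient tracking allows a network of agents to minimize a sum of private costs at a linear rate with a fixed step size [2]. Since it exchanges two vectors per iteration, several event-triggered versions have been developed [1], [3]. In the version of Gao, Deng, Li and Li [1], an agent broadcasts when its squared measurement error reaches $\gamma h$ times the sum of the squared differences between its last broadcast and those of its neighbors. Their convergence theorem requires $\gamma<1/(4N^2h)$ for $N$ agents, which means $\gamma<0.2$ in their five-agent experiment. Yet their Table II shows convergence at $\gamma=9$, with far fewer broadcasts, and failure at $\gamma=18$. The location of this breakdown is not investigated there.

Thresholds of this kind originate in event-triggered consensus [4], [5]. Nowzari and Cortés [5] prove convergence when the coefficient of an agent of degree $d_i$ is below $1/(4d_i)$. With a common coefficient and sampling period $h$, their condition is $\gamma hd+hd<1/4$. Li, Su and Liu [6] obtain thresholds for distributed optimization by a passivity argument, and these also stay below $1/(4d_i)$. Later schemes reduce conservatism by changing the trigger, for example through internal variables [7] or a window of past data [8]. For the original static trigger, we know of no convergence proof that passes the constant $1/4$.

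The proofs in [1], [5], [6] treat the measurement error as a disturbance of bounded size, and no such proof can pass $1/4$ (Proposition 1). However, the error is not arbitrary. It starts from zero at each broadcast, it grows only by integrating the agent's input, and its final value is exactly the jump that the neighbors observe. The aim of this paper is to find out what this structure is worth.

The contribution is a two-sided estimate of the critical parameter $\gamma^*$, defined in Section III as the worst case over undirected graphs of maximum degree $d$, for small step sizes. With the threshold enforced after each iteration's broadcasts, we prove

$$
\frac{\sqrt3}{2}-hd\ \le\ \sqrt{\gamma^*hd}\ \le\ \Big(\Big\lceil\frac1{hd}\Big\rceil-1\Big)hd\ <\ 1,
\qquad\text{and}\qquad \gamma^*=\frac12\ \text{ if } h=\frac1{2d}. \tag{1}
$$

The lower bound exceeds the error-bound limit whenever $hd<\sqrt3-1$. Its proof compares the energy that a broadcast injects with the energy dissipated beforehand on the incident edges. Estimating a Lyapunov function over whole sampling intervals is familiar from looped functionals [9], and the bookkeeping is an instance of the potential method [10]. The new ingredients are an inequality that couples the two asynchronous event sequences on an edge (Lemma 1) and a variational bound for a single inter-event interval (Lemma 2).

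Section II recalls the algorithm, and Section III formulates the problem. Section IV proves (1). Section V evaluates the bounds, and Section VI concludes.

## II. Preliminaries and Background

### A. Notation

Local vectors in $\mathbb R^p$ are stacked as the rows of an $N\times p$ matrix, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Let $J=\frac1N\mathbf 1_N\mathbf 1_N^T$ and $z^\perp=z-Jz$, and let $\bar z$ be the average of the rows of $z$. We write $a_+=\max\{a,0\}$. A left limit at $b$ is indicated by $b^-$.

### B. Graph Theory

The graph $\mathcal G$ is undirected and has $N\ge2$ nodes, neighbor sets $\mathcal N_i$, maximum degree $d$ and Laplacian $L$. Put $\lambda=\lambda_2(L)/d$, so that $0<\lambda\le2$ when $\mathcal G$ is connected. If $\mathcal G$ is bipartite and $d$-regular, the vector $\sigma\in\{\pm1\}^N$ marking its two sides satisfies $L\sigma=2d\sigma$ and $\mathbf 1_N^T\sigma=0$.

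### C. Event-Triggered DIGing Algorithm

The agents minimize $f=\frac1N\sum_i f_i$. Let $\nabla F(x)$ have rows $\nabla f_i(x_i)$. Every agent has an event at $t=0$. Denote by $\tilde x_i(t),\tilde y_i(t)$ the values of $x_i,y_i$ at the latest event of agent $i$ up to and including time $t$. The algorithm of [1] is

$$
\begin{aligned}
x(t+1)&=x(t)-hL\tilde x(t)-\alpha y(t),\\
y(t+1)&=y(t)-hL\tilde y(t)+\nabla F(x(t+1))-\nabla F(x(t)),
\end{aligned}\tag{2}
$$

with $y(0)=\nabla F(x(0))$ and $0<h<1/d$. Agent $i$ has an event, and broadcasts both variables, when

$$
\|x_i-\tilde x_i\|^2\ge\gamma_1h\sum_{j\in\mathcal N_i}\|\tilde x_j-\tilde x_i\|^2
\quad\text{or}\quad
\|y_i-\tilde y_i\|^2\ge\gamma_2h\sum_{j\in\mathcal N_i}\|\tilde y_j-\tilde y_i\|^2 . \tag{3}
$$

A broadcast changes the thresholds of the neighbors. We adopt the convention that all agents satisfying (3) broadcast, and that the silent agents repeat the test until none of them satisfies it. Each agent broadcasts at most once per iteration, and for all $i$ and $t$,

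$$
\|x_i-\tilde x_i\|^2\le\gamma_1h\sum_{j\in\mathcal N_i}\|\tilde x_j-\tilde x_i\|^2,
\qquad
\|y_i-\tilde y_i\|^2\le\gamma_2h\sum_{j\in\mathcal N_i}\|\tilde y_j-\tilde y_i\|^2 . \tag{4}
$$

This is the property on which the earlier analyses rest; see [1, Eq. (11)] and [5, Eq. (17)]. An implementation that tests (3) only once per iteration need not satisfy (4) and is not considered here.

## III. Problem Statement

### A. The Critical Parameter

*Assumption 1 (Connectivity):* The graph $\mathcal G$ is connected.

*Assumption 2 (Smoothness):* Each $\nabla f_i$ is $\ell$-Lipschitz continuous.

*Assumption 3 (Strong convexity):* The average $f$ is $\mu$-strongly convex, with minimizer $x^*$.

Fix $h$ and $d$. Call $\gamma>0$ *safe* if, for all $\gamma_1,\gamma_2\in(0,\gamma]$ and all graphs of maximum degree $d$ and costs satisfying Assumptions 1–3, the algorithm (2), (3) converges to $\mathbf 1_Nx^*$ from every $x(0)$ for all sufficiently small $\alpha>0$. The *critical parameter* $\gamma^*=\gamma^*(h,d)$ is the supremum of the safe values. Throughout,

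$$
\eta=hd\in(0,1),\qquad s=\sqrt{\max\{\gamma_1,\gamma_2\}\,hd}.
$$

### B. The Limit of Error-Bound Arguments

*Proposition 1:* Let $\mathcal G$ be bipartite and $d$-regular, let $f_i(x)=x^2/2$ and $\gamma_1=\gamma_2$, and suppose that $s\ge(1-\eta)/2$. If $\tilde x,\tilde y$ in (2) are allowed to be arbitrary sequences satisfying (4), then (2) has an unbounded solution for every $\alpha>0$.

*Proof:* Take $x=\xi\sigma$, $y=\upsilon\sigma$, $\tilde x=x/\eta$ and $\tilde y=y/\eta$. Then (4) follows from $1-\eta\le2s$, and (2) multiplies $(\xi,\upsilon)^T$ by

$$
\begin{pmatrix}-1&-\alpha\\-2&-1-\alpha\end{pmatrix}.
$$

The characteristic polynomial equals $-2\alpha$ at $-1$, so there are two distinct real eigenvalues, one of them below $-1$. The initial vector $(1,1)^T$ is not an eigenvector, so its orbit is unbounded. □

Thus a proof for $s\ge(1-\eta)/2$ has to use the fact that $\tilde x,\tilde y$ are held samples of $x,y$.

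## IV. Main Results

*Assumption 4 (Threshold):* One of the following holds:

- (A) $s+\eta<\sqrt3/2$;
- (B) $\eta=1/2$ and $s<1/2$.

Put $c_*=4/3$ in case (A) and $c_*=1$ in case (B). Define the margin

$$
\theta=\min\{1/4,\ (s+\eta)^{-2}-c_*\}>0 .
$$

Below, $C$ and $c$ are positive constants that depend only on $\theta$ and may change from line to line.

Both lines of (2) have the form

$$
z(t+1)=z(t)+\eta\,\big(u(t)+w(t)\big),\qquad u=-L\tilde z/d, \tag{5}
$$

where $\tilde z$ consists of held samples of $z$ and $w$ is an input. Write

$$
g_{ij}=\tilde z_j-\tilde z_i,\qquad q_i=\frac1d\sum_{j\in\mathcal N_i}\|g_{ij}\|^2,\qquad q=\sum_iq_i .
$$

Then $\|u_i\|^2\le q_i$ and $\|\tilde z^\perp\|^2\le q/(2\lambda)$. Condition (4) gives

$$
\|z_i(t)-\tilde z_i(t)\|\le s\sqrt{q_i(t)}\qquad\text{for all } i,t. \tag{6}
$$

We first study (5) and (6) for an arbitrary input and arbitrary event times.

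It is convenient to use the continuous time $\tau=\eta t$. On each step $[\eta t,\eta(t+1))$, keep $\tilde z,u,w$ constant and interpolate $z$ linearly, so that $z'=u+w$. Fix a horizon $H=\eta K$ and add an event of every agent at $H$. The events of agent $i$ divide $[0,H)$ into *inter-event intervals* $I=[a,b)$. For each of them put

$$
m_I=\min\{b-a,1\},\qquad I^-=[a,a+m_I),\qquad I^+=[b-m_I,b),\qquad E_I=z_i(b)-z_i(a).
$$

The symbol $\sum_I$ runs over the intervals of all agents, with $i$ denoting the owner of $I$ and $b$ its right endpoint. Finally, let

$$
\varphi_E(g)=\big(\|g-E\|^2-\|g\|^2\big)_+=\big(\|E\|^2-2\langle g,E\rangle\big)_+ .
$$

An agent can build up a large error only if its threshold is large just before it broadcasts. The first lemma bounds these terminal thresholds by time integrals.

*Lemma 1 (Edge inequality):* For arbitrary event times,

$$
\sum_I m_I\,q_i(b^-)\ \le\ \sum_I\Big[\int_{I^-}q_i+\frac1{m_I}\int_{I^+}\frac1d\sum_{j\in\mathcal N_i}\varphi_{E_I}(g_{ij})\Big]. \tag{7}
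$$

*Proof:* Fix neighbors $i$ and $j$. Let $\rho(\tau)$ be the time since the latest event of $j$, capped at $1$, and consider $\rho\|g_{ij}\|^2$ on an interval $I=[a,b)$ of $j$. This function starts at $0$ and ends at $m_I\|g_{ij}(b^-)\|^2$. Between its jumps, its derivative is $\|g_{ij}\|^2$ on $I^-$ and $0$ elsewhere.

It can jump only at an event $b'\in(a,b)$ of agent $i$. Let $I'$ be the interval of $i$ that ends at $b'$. Since $j$ is silent at $b'$, the vector $g_{ij}$ changes by $-E_{I'}$. The jump is therefore at most $\rho(b')\,\varphi_{E_{I'}}(g_{ij}(b'^-))$.

Neither agent broadcasts during the last $\min\{\rho(b'),m_{I'}\}$ time units before $b'$, so $g_{ij}$ is constant there. This length is at least $\rho(b')\,m_{I'}$, because both factors are at most $1$. Hence the jump is at most

$$
\frac1{m_{I'}}\int_{I'^+}\varphi_{E_{I'}}(g_{ij}).
$$

Each interval of $i$ is used at most once. Consequently,

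$$
\sum_{I\text{ of }j}\Big[m_I\|g_{ij}(b^-)\|^2-\int_{I^-}\|g_{ij}\|^2\Big]\le\sum_{I'\text{ of }i}\frac1{m_{I'}}\int_{I'^+}\varphi_{E_{I'}}(g_{ij}).
$$

Sum over all ordered pairs of neighbors, use $\|g_{ij}\|=\|g_{ji}\|$, and divide by $d$. □

The next lemma concerns one interval of one agent. The random vector in it will represent a randomly chosen incident edge.

*Lemma 2 (Interval inequality):* For $\tau\in[0,T)$, let $G(\tau)$ be a finitely supported random vector and let $Q(\tau)\ge\mathbb E\|G(\tau)\|^2$, both piecewise constant in $\tau$. Put $e(\tau)=\int_0^\tau\mathbb EG$, $E=e(T)$, $m=\min\{T,1\}$ and

$$
\Phi=2\int_0^TQ-\int_0^mQ-\frac1m\int_{T-m}^T\mathbb E\,\varphi_E(G)-2\|E\|^2 .
$$

1. If $T\le1$, then $\Phi\ge\big(\frac{3(1-T)^2}{4T}-T\big)\|E\|^2$.
2. If $T>1$ and $Q\ge\frac43\|e\|^2$ on $[0,T)$, then $\Phi\ge-\frac43\|E\|^2$.
3. Suppose that $T\in\{\frac32,2,\frac52,\dots\}$, that $G$ and $Q$ are constant on each $[\frac k2,\frac{k+1}2)$, and that $Q(\frac k2)\ge4\|e(\frac k2)\|^2$ for every integer $0\le k<2T$. Then $\Phi\ge-\|E\|^2$.

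*Proof:* The case $E=0$ is trivial, so normalize $\|E\|=1$. Put $\zeta=\langle e,E\rangle$. Then $\zeta(0)=0$, $\zeta(T)=1$ and $\zeta'^2\le Q$.

*Part 1.* Let $\beta=(1+T)/(2T)$. The identity

$$
T\|g-\beta E\|^2-\big(1-2\langle g,E\rangle\big)=T\|g-(\beta-1/T)E\|^2
$$

shows that $\varphi_E(g)\le T\|g-\beta E\|^2$. Thus $Q-\frac1T\mathbb E\varphi_E(G)\ge2\beta\zeta'-\beta^2$. Integration gives

$$
\Phi\ge2\beta-T\beta^2-2=\frac{3(1-T)^2}{4T}-T .
$$

*A bound for $T>1$.* For real $\psi$, put

$$
\chi(\psi)=\max\{\psi^2,\,1+(\psi-1)^2\}=1+(\psi-1)^2+2(\psi-1)_+ .
$$

Expanding $\|g-\psi E\|^2\ge0$ and $\|g-(\psi-1)E\|^2\ge0$ gives

$$
\varphi_E(g)\le\|g\|^2-2\psi\langle g,E\rangle+\chi(\psi).
$$

Let $\varepsilon=\min\{T-1,1\}$ and $\zeta_1=\zeta(T-1)$. For any continuous function $\psi$ on $[T-1,T]$, it follows that

$$
\Phi+2\ \ge\ R+\int_{T-1}^T\big(2\psi\zeta'-\chi(\psi)\big)+\int_{T-\varepsilon}^TQ,
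\qquad R=\int_0^{T-1}\big(2-\mathbf 1_{\{\tau<1\}}\big)Q . \tag{8}
$$

*Part 2.* We claim that $R\ge\zeta_1^2/\varepsilon$. For $T\le2$ this is the Cauchy–Schwarz inequality. For $T>2$ it follows from $\zeta(1)^2\le\int_0^1Q$ and $(\zeta^2)'\le2Q$. With $\psi_0=1-\varepsilon/2$, we therefore have

$$
R\ge2\psi_0\zeta_1-\varepsilon\psi_0^2 .
$$

Choose $\psi(\tau)=\psi_0+(\tau-T+\varepsilon)_+$, so that $\psi(T-1)=\psi_0$ and $\psi(T)=1+\varepsilon/2$. Integration by parts and direct integration give

$$
\int_{T-1}^T2\psi\zeta'=2+\varepsilon-2\psi_0\zeta_1-2\int_{T-\varepsilon}^T\zeta,
\qquad
\int_{T-1}^T\chi(\psi)=1+\frac{(1-\varepsilon)\varepsilon^2}4+\frac{\varepsilon^3}{12}+\frac{\varepsilon^2}4 .
$$

Moreover, $Q-2\zeta\ge\frac43\zeta^2-2\zeta\ge-\frac34$. Substituting these estimates into (8) yields

$$
\Phi\ \ge\ -1-\frac{3\varepsilon}4+\frac{\varepsilon^2}2-\frac{\varepsilon^3}{12}
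\ =\ -\frac43+\frac{(1-\varepsilon)^2(4-\varepsilon)}{12}\ \ge\ -\frac43 .
$$

*Part 3.* Take $\psi\equiv1$ in (8). The middle integral equals $1-2\zeta_1$. On the last half step we have $1=\|E\|\le\|e(T-\frac12)\|+\frac12\sqrt Q\le\sqrt Q$. This half step therefore contributes at least $\frac12$ to $\int_{T-\varepsilon}^TQ$.

If $T=\frac32$, then $R\ge2\zeta_1^2$ by the Cauchy–Schwarz inequality. If $T\ge2$, the half step $[T-1,T-\frac12)$ contributes a further $2\zeta_1^2$ or more to $\int_{T-\varepsilon}^TQ$. In both cases $\Phi+2\ge\frac32-2\zeta_1+2\zeta_1^2\ge1$. □

The two lemmas combine into a finite-gain estimate for (5).

*Lemma 3 (Finite gain):* Let Assumptions 1 and 4 hold. Every execution of (5) and (6) satisfies, for all $0\le t_0<K$,

$$
\sum_{t=t_0}^{K-1}q(t)\le C\Big[\frac{q(t_0)}{\eta\lambda}+\sum_{t=t_0}^{K-1}\Big(\frac{\|w^\perp(t)\|^2}{\lambda}+\|w(t)\|^2\Big)\Big]. \tag{9}
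$$

*Proof:* First let $t_0=0$, when all agents have an event. Put $e=z-\tilde z$ and

$$
D=\int_0^Hq,\qquad W=\int_0^H\|w\|^2,\qquad W_\perp=\int_0^H\|w^\perp\|^2 .
$$

*Step 1: one interval.* Fix an interval $I=[a,b)$ of agent $i$, of length $T$, and abbreviate $m=m_I$ and $E=E_I$. Let $G$ equal $g_{ij}+w_i$ with probability $1/d$ for each $j\in\mathcal N_i$, and $w_i$ with the remaining probability. Then

$$
\mathbb EG=z_i',\qquad \mathbb E\|G\|^2\le Q_i:=(\sqrt{q_i}+\|w_i\|)^2 .
$$

By (6), throughout each step, including its right endpoint as a left limit,

$$
\|e_i\|\le(s+\eta)\sqrt{q_i}+\eta\|w_i\|\le(s+\eta)\sqrt{Q_i}. \tag{10}
$$

For $T>1$, Part 2 of Lemma 2 thus applies in case (A). In case (B), Part 3 applies by (6). For $T\le1$, use Part 1. If $T<1$, it gives $\Phi\ge(\frac14-c_*T)\|E\|^2$. Indeed, in case (A) this follows from $\frac3{4T}+\frac{13T}{12}\ge\frac{\sqrt{13}}2>\frac74$, and in case (B) the only such length is $T=\frac12$.

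In all cases $\Phi\ge\big(\theta-(c_*+\theta)m\big)\|E\|^2$, that is,

$$
(2+\theta)\|E\|^2\le2\int_IQ_i-\int_{I^-}Q_i-\frac1m\int_{I^+}\mathbb E\varphi_E(G)+(c_*+\theta)m\|E\|^2 . \tag{11}
$$

*Step 2: removing the input.* Let $A_I=(\int_IQ_i)^{1/2}(\int_I\|w_i\|^2)^{1/2}$. We have $\|E\|^2\le2m\int_IQ_i$. For $T\le1$ this follows from the Cauchy–Schwarz inequality, and for $T>1$ from $(\|e_i\|^2)'\le2Q_i$. Hence

$$
\|E\|\int_{I^+}\|w_i\|\le\sqrt2\,mA_I . \tag{12}
$$

Since $Q_i-q_i\le2\sqrt{Q_i}\,\|w_i\|$ and $\varphi_E(g)\le\varphi_E(g+w_i)+2\|E\|\|w_i\|$, we obtain

$$
\int_IQ_i\le\int_Iq_i+2A_I,
\qquad
\frac1m\int_{I^+}\frac1d\sum_{j\in\mathcal N_i}\varphi_E(g_{ij})\le\frac1m\int_{I^+}\mathbb E\varphi_E(G)+2\sqrt2A_I .
$$

The last step of $I$ lies in $I^+$, so (10) gives $\|E\|\le(s+\eta)\sqrt{q_i(b^-)}+\int_{I^+}\|w_i\|$. This implies

$$
\|E\|^2\le(s+\eta)^2q_i(b^-)+2\|E\|\int_{I^+}\|w_i\| .
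$$

Using (12) and $c_*+\theta\le\min\{2,(s+\eta)^{-2}\}$, we get

$$
(c_*+\theta)m\|E\|^2\le m\,q_i(b^-)+4\sqrt2A_I .
$$

Insert these estimates and $Q_i\ge q_i$ into (11), and sum over all intervals. By Lemma 1, the terminal values $m_Iq_i(b^-)$ are absorbed by the two negative terms. Since $\int\sum_iQ_i\le(\sqrt D+\sqrt W)^2$, what remains is

$$
(2+\theta)\sum_I\|E_I\|^2\le2D+13\sum_IA_I\le2D+13(\sqrt D+\sqrt W)\sqrt W . \tag{13}
$$

*Step 3: energy balance.* From $\langle\tilde z,u\rangle=-q/2$ and $Ju=0$,

$$
\big(\|z^\perp\|^2\big)'=-q+2\langle\tilde z^\perp,w^\perp\rangle+2\langle e,z'\rangle-2\langle Je,w\rangle .
$$

On an interval $I$ of agent $i$, the term $2\langle e_i,z_i'\rangle$ integrates to $\|E_I\|^2$. Also $\|e\|^2\le\sum_iQ_i$ by (10), and $z(0)=\tilde z(0)$. Integrating over $[0,H]$ and using (13) gives

$$
\frac{\theta}{2+\theta}D\le\frac{q(0)}{2\lambda}+\sqrt{2DW_\perp/\lambda}+9(\sqrt D+\sqrt W)\sqrt W .
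$$

Young's inequality yields $D\le C\big(q(0)/\lambda+W_\perp/\lambda+W\big)$. Division by $\eta$ proves (9) for $t_0=0$.

*Step 4: arbitrary $t_0$.* Replace the history before $t_0$ by $n=\lceil1/\eta\rceil$ artificial steps. They start from a common event at the state $\tilde z(t_0)$, contain no further event, and use the constant input $e(t_0)/(n\eta)-u(t_0)$.

These steps end at $z(t_0)$ with held values $\tilde z(t_0)$. They satisfy (6), because each error grows linearly to its value at $t_0$. Their duration is less than $2$, and the squared norm of their input is at most $4q(t_0)$. They therefore add at most $Cq(t_0)/\lambda$ to $W_\perp/\lambda+W$. Applying the case already proved to the modified execution gives (9). □

*Remark 1.* No step of this proof requires the disagreement $\|z^\perp\|$ to decrease monotonically. The sampling structure enters through Lemma 1 and through the identity $\int_I2\langle e_i,z_i'\rangle=\|E_I\|^2$. The sequences in Proposition 1 have no such structure.

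*Theorem 1:* Let Assumptions 1–4 hold. There is $c>0$, depending only on $\theta$, with the following property. For every step size

$$
0<\alpha\le\frac{c\,\eta\lambda^{3/2}}{\ell},
$$

every $x(0)$, and every choice of event times satisfying (4), the iteration (2) obeys

$$
\|x(t)-\mathbf 1_Nx^*\|^2=O\big((1-c\alpha\mu)^t\big).
$$

In particular, this holds for the trigger (3).

*Proof:* Let $q^x,q^y$ be the quantity $q$ for $z=x$ and $z=y$. By (6) and $\lambda\le2$,

$$
\|x^\perp\|^2\le5q^x/\lambda,\qquad\|y^\perp\|^2\le5q^y/\lambda . \tag{14}
$$

Put $\nu=\alpha\ell/(\eta\lambda^{3/2})$, which will be taken small in terms of $\theta$, and define

$$
P(t)=\frac{\eta^2}{\alpha^2}q^x(t)+\frac{q^y(t)}{\lambda^2}+N\|\nabla f(\bar x(t))\|^2 .
$$

Fix $t_0<K$. Let $X,Y,\Gamma$ be the sums over $t_0\le t<K$ of the three terms of $P$, and let $S$ be the corresponding sum of $N\|\bar y(t)\|^2$. Write $P_0=P(t_0)/(\eta\lambda)$.

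For $z=x$, the input is $w=-\alpha y/\eta$. Lemma 3 and (14) give

$$
X\le C(P_0+Y+S). \tag{15}
$$

For $z=y$, Assumption 2 gives

$$
\|w(t)\|^2\le\frac{\ell^2}{\eta^2}\|x(t+1)-x(t)\|^2\le\frac{2\ell^2}{\eta^2}\big(\eta^2q^x(t)+\alpha^2\|y(t)\|^2\big).
$$

Lemma 3 and (14) then yield

$$
Y\le C\big(P_0+\nu^2(X+Y+S)\big). \tag{16}
$$

Averaging (2) shows that $\bar x(t+1)=\bar x(t)-\alpha\bar y(t)$ and $\bar y=\frac1N\sum_i\nabla f_i(x_i)$. Hence

$$
N\|\bar y-\nabla f(\bar x)\|^2\le\ell^2\|x^\perp\|^2\le20\nu^2\frac{\eta^2}{\alpha^2}q^x .
$$

For small $\nu$ we have $\alpha\ell\le\frac12$, and smoothness gives

$$
f(\bar x(t+1))\le f(\bar x(t))-\frac\alpha2\|\nabla f(\bar x)\|^2-\frac\alpha4\|\bar y\|^2+\frac\alpha2\|\bar y-\nabla f(\bar x)\|^2 .
$$

Summation, with $\Delta=N\big(f(\bar x(t_0))-\inf f\big)$, gives

$$
S+2\Gamma\le4\Delta/\alpha+40\nu^2X . \tag{17}
$$

For small $\nu$, (15) and (16) imply $X+Y\le C(P_0+S)$. Then (17) implies $S+\Gamma\le C(P_0+\Delta/\alpha)$. Letting $K\to\infty$, we obtain

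$$
\sum_{t\ge t_0}P(t)\le C\Big(\frac{P(t_0)}{\eta\lambda}+\frac\Delta\alpha\Big). \tag{18}
$$

Assumption 3 gives $\Delta\le P(t_0)/(2\mu)$, and $\alpha\mu\le\alpha\ell\le\eta\lambda$ for small $\nu$. Thus the tail $\Sigma(t_0)=\sum_{t\ge t_0}P(t)$ is at most $CP(t_0)/(\alpha\mu)$ for every $t_0$. It follows that

$$
\Sigma(t_0+1)=\Sigma(t_0)-P(t_0)\le(1-\alpha\mu/C)\,\Sigma(t_0).
$$

Finally, (14) and Assumption 3 give

$$
\|x(t)-\mathbf 1_Nx^*\|^2=\|x^\perp(t)\|^2+N\|\bar x(t)-x^*\|^2\le CP(t)/\mu^2\le C\Sigma(t)/\mu^2 .
$$

The proof is complete. □

*Remark 2.* The estimate (18) uses only smoothness and $\inf f>-\infty$. Without strong convexity it still gives $x^\perp(t)\to0$ and $\nabla f(\bar x(t))\to0$ for the same thresholds and step sizes. This applies, for example, to the Huber costs considered in [1].

We now show that the actual trigger fails at a threshold that is not much larger.

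*Theorem 2:* Let $\mathcal G$ be connected, bipartite and $d$-regular, and let $f_i(x)=\frac12(x+\sigma_i)^2$ on $\mathbb R$. Put $n=\lceil1/\eta\rceil$. Suppose that $\gamma_1=\gamma_2$ and $(n-1)\eta<s<n\eta$. Then, for every sufficiently small $\alpha>0$, there is an $x(0)$ from which (2), (3) diverges exponentially.

*Proof:* Consider states $x=\xi\sigma$ and $y=\upsilon\sigma$, and a common event at which $(\xi,\upsilon)=(\xi_0,\upsilon_0)$. Until the next event,

$$
\xi_{k+1}=\xi_k-2\eta\xi_0-\alpha\upsilon_k,\qquad
\upsilon_{k+1}=(1-\alpha)\upsilon_k-2\eta(\xi_0+\upsilon_0).
$$

Thus $(\xi_k,\upsilon_k)^T=M_k(\xi_0,\upsilon_0)^T$, where, for $k\le n$ and $\alpha\to0$,

$$
M_k=\begin{pmatrix}
1-2k\eta+O(\alpha)&-\alpha k\,\big(1-(k-1)\eta\big)+O(\alpha^2)\\
-2k\eta+O(\alpha)&1-2k\eta+O(\alpha)
\end{pmatrix}.
$$

Since $(n-1)\eta<1$, the product of the off-diagonal entries of $M_n$ is $\omega^2\alpha+O(\alpha^2)$ for some $\omega>0$. Since $n\eta\ge1$, the matrix $M_n$ has a real eigenvalue

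$$
\Lambda=1-2n\eta-\omega\sqrt\alpha+O(\alpha)<-1 .
$$

Its eigenvector satisfies $\xi_0/\upsilon_0=\omega\sqrt\alpha/(2n\eta)+O(\alpha)$. Scale it so that $\upsilon_0-\xi_0=1$, and take $x(0)=\xi_0\sigma$. Then $y(0)=\nabla F(x(0))=\upsilon_0\sigma$. For $k\le n$,

$$
|\xi_k-\xi_0|=\big(2k\eta+O(\sqrt\alpha)\big)|\xi_0|,\qquad
|\upsilon_k-\upsilon_0|=\big(2k\eta+O(\sqrt\alpha)\big)|\upsilon_0| .
$$

The square roots of the two thresholds in (3) are $2s|\xi_0|$ and $2s|\upsilon_0|$. For small $\alpha$, no agent therefore broadcasts at steps $1,\dots,n-1$, and all agents broadcast at step $n$. The state has then been multiplied by $\Lambda$. The recursion and the trigger are homogeneous, so the pattern repeats forever. □

*Corollary 1:* The bounds (1) hold for every $d\ge1$ and $0<h<1/d$. In particular, $\gamma^*(1/(2d),d)=1/2$, and

$$
\frac34\le\liminf_{h\to0}\gamma^*hd\le\limsup_{h\to0}\gamma^*hd\le1 .
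$$

*Proof:* Theorem 1 in case (A) gives the lower bound in (1). Theorem 2 on the complete bipartite graph $K_{d,d}$ gives the upper bound. For $\eta=1/2$, case (B) of Theorem 1 and Theorem 2 meet at $s=1/2$, that is, at $\gamma=1/2$. □

*Remark 3.* The costs in Theorem 2 are individually strongly convex, so Corollary 1 also holds under the stronger assumptions of [1]. On the other hand, Theorem 1 concerns undirected graphs and parameters common to all agents. The consensus result of [5] allows balanced digraphs and coefficients adapted to each agent's degree, and we do not improve it in that generality.

## V. Examples

Table I evaluates the bounds on $\gamma$. The first three rows use the gain $h=0.05$ from the experiments of [1], together with each maximum degree possible in a connected five-agent network. The entries are computed from the formulas above and are not simulation results.

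**TABLE I. BOUNDS ON THE TRIGGERING PARAMETER**

| Setting | Range in [1] lies below | Limit of error bounds (Proposition 1) | Safe below (Theorem 1) | $\gamma^*$ at most (Theorem 2) |
|---|---|---|---|---|
| $h=0.05$, $d=2$ | $0.2$ for $N=5$ | $2.03$ | $5.86$ | $8.1$ |
| $h=0.05$, $d=3$ | $0.2$ for $N=5$ | $1.21$ | $3.41$ | $5.4$ |
| $h=0.05$, $d=4$ | $0.2$ for $N=5$ | $0.8$ | $2.21$ | $3.2$ |
| $h=1/(2d)$ | $d/(2N^2)$ | $1/8$ | $\mathbf{1/2}$ | $\mathbf{1/2}$ |

The value $\gamma=1.8$, which [1] uses outside its theoretical range, is thus safe on every connected five-agent network at $h=0.05$. This is a statement about small step sizes and does not certify the value $\alpha=0.06$ used there. The last column is a worst case over graphs and initial points, so an individual run may converge above it.

## VI. Conclusion

We estimated the largest safe threshold of event-triggered DIGing over undirected graphs, for small step sizes and with the threshold enforced after each iteration's broadcasts. The constant $1/4$ of earlier analyses comes from treating the measurement errors as arbitrary. The algorithm itself tolerates at least three times as much in the limit $hd\to0$, and exactly four times the error-bound limit when $h=1/(2d)$. We have not closed the gap between $3/4$ and $1$ for small gains, and the extension to thresholds adapted to individual degrees is also open.
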